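# Sharp Step-Size Limits for Single-Point Distributed Zeroth-Order Optimization: The Role of Dimension and Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

One-point gradient tracking, with step size $k^{-a}$ and query radius $k^{-b}$, is known to reach stationarity on smooth non-convex problems when $a+b\le1$, $a>1/2$ and $a+3b>1$. We determine how far the last two conditions can be relaxed in each dimension. For agents with a common $C^2$ objective on $\mathbb R^d$, $d\ge3$, and Gaussian query noise, bounded iterates can fail to become stationary when
$$a+3b<1,\qquad b<1/6,\qquad a>(1+4/d)\,b.$$
They become stationary almost surely when any one of these inequalities is strictly reversed. In particular, larger steps can restore convergence. Different local objectives create one further boundary, $3a-b=1$, which is sharp in every dimension $d\ge4$, even under exact consensus.

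## 1. Introduction

A group of $n$ agents on a connected graph seeks a stationary point of
$$\mathcal F(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad x\in\mathbb R^d .$$
In each round, agent $i$ observes one noisy value of $F_i$ and communicates with its neighbors. Mhanna and Assaad (2024) proposed the algorithm 1P-DSGT-NC for this problem, with step size and query radius
$$\eta_k=\eta_0(1+k)^{-a},\qquad \gamma_k=\gamma_0(1+k)^{-b}.\tag{1}$$
For bounded iterates, their Theorem 3.7 gives almost sure stationarity when $a+b\le1$, $a>1/2$ and $a+3b>1$. Their rate approaches $K^{-1/3}$ at the corner $(a,b)=(1/2,1/6)$.

The last two conditions make the noise and bias terms of the descent lemma summable. We ask when these terms can actually prevent convergence. For identical agents the answer, up to its boundary, is the polygon
$$\mathcal P_d=\{(a,b):\ a+3b<1,\ \ 0<b<1/6,\ \ a>(1+4/d)b\}.$$

### 1.1 Related Work

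| Reference | Agents | Convergence holds | Matching examples |
|---|---|---|---|
| Mhanna and Assaad (2024) | Arbitrary | $a>\frac12$ and $a+3b>1$ | None |
| This paper | Identical | Outside $\overline{\mathcal P_d}$ | All of $\mathcal P_d$, every $d\ge3$ |
| This paper | Arbitrary | $3a-b>1$, and $a+3b>1$ or $b>\frac16$ | Just beyond each boundary, every $d\ge4$ |

**Convergence from summable errors:** Bertsekas and Tsitsiklis (2000) treat gradient methods with summable error terms. One-measurement estimators go back at least to Spall (1997), and Lauand and Meyn (2025) study their stability. Nguyen et al. (2026) relate admissible step sizes to noise moments.

**Convergence from Sard's theorem:** Summability is unnecessary when the critical values have empty interior (Benaïm, 1999; Tadić and Doucet, 2017). This covers $C^2$ objectives for $d\le2$. In higher dimension, a $C^2$ function can increase along an arc of critical points (Whitney, 1935), and the argument no longer applies.

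**Counterexamples:** Hurley (1995) discusses non-critical chain-recurrent points of gradient flows. The construction closest to ours is due to Ríos-Zertuche (2020), whose subgradient sequence repeatedly climbs a fractal arc of a nonsmooth function. We borrow that layout. Our objective is $C^2$, and the algorithm's own random estimator must produce the ascent.

**Tools:** Our second example uses the ratchet of Büttiker (1987) and Landauer (1988). The convergence proof draws on controlled Gaussian integration by parts (Hairer and Mattingly, 2006), drift perturbations of Green functions (Cranston and Zhao, 1987), and the entrywise stability of finite Markov chains (O'Cinneide, 1993).

### 1.2 Challenges and Contribution

When $a\le1/2$, the descent lemma accumulates an infinite error, and for $d\ge3$ Sard's theorem is unavailable. We replace both by a bound on the ascent of a nearly reversible process. Matching this bound requires a narrow channel that almost fills a bounded region and guides the random iterates forever.

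- We bound the ascent in terms of both the available time and the available volume.
- We construct matching examples in every dimension $d\ge3$.
- We show that heterogeneity strictly shrinks the set of convergent schedules, despite gradient tracking.
- We show that every schedule fast enough to improve the exponent $1/3$ fails on some three-dimensional problem.

### 1.3 Notation

We write $|\cdot|$ for Euclidean norms and $\mathbb E_k$ for expectation given the rounds before $k$. Constants $c,C>0$ may depend on the problem and on fixed exponents, but not on time. The relation $X\asymp Y$ means $cY\le X\le CY$. A quantity is *negligible* if it is $O(K^{-C})$ for every $C$. Symbols introduced in Appendix B or C are local to that appendix.

### 1.4 Problem Assumptions

**Assumption 1.1** (the local functions). Each $F_i$ is Lipschitz and $C^2$ with bounded Hessian, and $\mathcal F$ is bounded below. The agents are *identical* if $F_i=\mathcal F$ for all $i$.

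**Assumption 1.2** (the randomness). The noises $\zeta_{i,k}$ are $N(0,\sigma_2)$ with $\sigma_2>0$. The perturbations $z_{i,k}$ are uniform on $\{\pm d^{-1/2}\}^d$. All are independent.

**Assumption 1.3** (the graph). The mixing matrix $W$ is symmetric and doubly stochastic, and $W-\frac1n\mathbf{11}^T$ has spectral norm $\rho_w<1$.

**Assumption 1.4** (the schedule). The steps follow (1), with $0<b<a$ and $a+b\le1$.

This is the model of Mhanna and Assaad with deterministic local functions, and with the noise and perturbation laws of their experiments.

## 2. Algorithm Description

Starting from $y_{i,0}=g_{i,0}$, the algorithm performs
$$\begin{aligned}g_{i,k}&=z_{i,k}\big(F_i(x_{i,k}+\gamma_kz_{i,k})+\zeta_{i,k}\big),\\ x_{i,k+1}&=\textstyle\sum_jw_{ij}(x_{j,k}-\eta_ky_{j,k}),\\ y_{i,k+1}&=\textstyle\sum_jw_{ij}y_{j,k}+g_{i,k+1}-g_{i,k}.\end{aligned}$$
The network averages satisfy $\bar x_{k+1}=\bar x_k-\eta_k\bar g_k$. Define
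$$\alpha_k=\frac{\eta_k\gamma_k}{d},\qquad T_k=\frac{\eta_k}{\gamma_k},\qquad \theta(x)=\frac1{2n^2}\sum_i\big(F_i(x)^2+\sigma_2\big).$$
The average behaves approximately as a Langevin diffusion with time step $\alpha_k$ and temperature $T_k\theta(x)$.

We say that the algorithm **converges** if, almost surely on the event that the iterates are bounded, the consensus error vanishes, $\mathcal F(\bar x_k)$ has a limit, and $\nabla\mathcal F(\bar x_k)\to0$.

We say that it **fails** if, from every initialization, the iterates are almost surely bounded and, with positive probability,
$$\limsup_k|\nabla\mathcal F(\bar x_k)|>0,\qquad \liminf_k\mathcal F(\bar x_k)=0,\qquad\limsup_k\mathcal F(\bar x_k)=2 .$$

## 3. Convergence Result

A reversible diffusion at temperature $T$ rarely climbs much more than $T$. The algorithm departs from reversibility in two ways. Its mean estimator is not a gradient field, and for different agents $\theta$ need not be a function of $\mathcal F$. We measure this departure by
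$$\varepsilon_K=\begin{cases}\gamma_K^2/T_K&\text{for identical agents},\\ \max\{\gamma_K^2/T_K,\ \sqrt{T_K}\}&\text{in general}.\end{cases}$$

**Proposition 3.1.** Let $a<3b$ and $\delta>0$. Almost surely on the event of bounded iterates, all sufficiently large powers of two $K$ satisfy
$$\max_{K\le k\le k'\le2K}\big[\mathcal F(\bar x_{k'})-\mathcal F(\bar x_k)\big]\le K^\delta\Big(T_K+\min\big\{K\eta_K^2\varepsilon_K^2,\ \varepsilon_KT_K^{1-d/2}\big\}\Big).\tag{2}$$

The first term of the minimum limits the ascent by time, and the second limits it by volume. Informally, a bounded region contains $T^{-d/2}$ cells of width $\sqrt T$, and each can contribute only $\varepsilon T$ to an ascent, however often it is visited.

**Theorem 3.2.**

1. For identical agents and $d\ge3$, the algorithm converges if $a+3b>1$, or $b>1/6$, or $a<(1+4/d)b$.
2. For arbitrary agents and any $d$, it converges if $3a-b>1$ and either $a+3b>1$ or $b>1/6$.

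Both results are proved in Appendix B.

## 4. Non-Convergence and the Rate

Both terms of the minimum in (2) give exact thresholds. The following examples use $W=\frac1n\mathbf{11}^T$, so the agents agree after one round.

**Theorem 4.1.** For every $d\ge3$, $n\ge1$ and schedule with $(a,b)\in\mathcal P_d$, there is a problem with identical agents on which the algorithm fails.

**Theorem 4.2.** If $3a-b<1$ and $(d-1)(a-b)>2-4a$, there is a problem with two agents on which the algorithm fails.

For every $d\ge4$, the second condition holds near each point of the line $3a-b=1$. For any fixed schedule, it holds once $d$ is large. Hence Theorem 3.2(2) is, up to its boundary, the largest region valid in all dimensions.

The rate criterion of Mhanna and Assaad is
$$\mathcal R_K=\frac{\sum_{k\le K}\alpha_k\mathbb E|\nabla\mathcal F(\bar x_k)|^2}{\sum_{k\le K}\alpha_k}.$$

**Corollary 4.3.** Suppose a schedule attains $\mathcal R_K=O(K^{-1/3-\delta})$, for some $\delta>0$, on $\mathcal F(x)=-\cos x$ with $n=d=1$ and $x_0=1$. Then it fails on some problem in every dimension $d\ge3$.

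These three results are proved in Appendix C.

## 5. Example

The following values come directly from the theorems. Take $d=10$, the dimension of the original experiments.

For identical agents and $b=0.16$, the algorithm converges when $0.52<a\le0.84$. It can fail when $0.224<a<0.52$. It converges again for the larger steps $0.16<a<0.224$. The schedule $(0.22,0.16)$ always converges for identical agents in dimension $10$, but can fail in dimension $11$.

The schedule $(0.45,0.2)$ converges for arbitrary agents, although $\sum\eta_k^2=\infty$. The schedule $(0.4,0.25)$ converges for identical agents, but can fail for two different agents in every dimension $d\ge4$.

## 6. Conclusion

We have found the convergence region of one-point gradient tracking for identical agents in every dimension $d\ge3$, and the dimension-free region for arbitrary agents. We do not decide the boundary lines. For different agents in a fixed dimension, the part of $\{3a-b<1\}$ not covered by Theorems 4.1 and 4.2 also remains open.

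## Appendix A. Estimated Gradient

In Appendices A and B we take the $F_i$ to be periodic. This loses nothing. Cutting them off outside a large ball and periodizing leaves unchanged every run confined to a smaller ball, and countably many radii cover all bounded runs.

### A.1 Moments

Let $J_k=\bar x_{k+1}-\bar x_k$ and $e_k=\max_i|x_{i,k}-\bar x_k|$. By the symmetry of $z$,
$$\mathbb E_kJ_k=-\frac{\alpha_k}n\sum_i\operatorname{div}\mathbb A_i(x_{i,k}),\qquad \mathbb A_i(x)=\frac d2\,\mathbb E\!\int_{-1}^1zz^TF_i(x+u\gamma_kz)\,du.\tag{3}$$
The matrix $\mathbb A_i-F_iI$ is $O(\gamma_k^2)$, and its derivative is $O(\gamma_k)$. Similarly,
$$\mathbb E_kJ_kJ_k^T=2\alpha_kT_k\big[\theta(\bar x_k)I+O(\gamma_k^2+e_k)\big].\tag{4}$$
For identical agents, the terms linear in $x_{i,k}-\bar x_k$ cancel, so $e_k^2$ replaces $e_k$ in (4). Moreover,
$$J_k=J_k^0+O(\eta_k(\gamma_k+e_k)),\qquad J_k^0=-\frac{\eta_k}n\sum_iz_{i,k}\big(F_i(\bar x_k)+\zeta_{i,k}\big),\tag{5}$$
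and $J_k^0$ is conditionally symmetric. The centered increments are sub-Gaussian with variance proxy $C\eta_k^2$.

Unrolling the two mixing recursions gives, for a fixed $\rho\in(\rho_w,1)$,
$$e_k\le C\rho^ke_0+C\eta_k\sum_{l=1}^k\rho^l\max_i|g_{i,k-l}|.\tag{6}$$
In particular, $e_k\to0$ almost surely.

From now on $k\asymp K$. We abbreviate $\eta_K,\gamma_K,\alpha_K,T_K,\varepsilon_K$ to $\eta,\gamma,\alpha,T,\varepsilon$, and put $\ell=\sqrt T$. Call a history *typical* if all its noises are at most $\log K$ in absolute value. Other histories have negligible probability. After a typical history, (6) bounds later consensus errors by $C\eta\log K=o(\gamma)$ in every fixed conditional $L^q$ norm.

### A.2 Integration by Parts

For a function of $\mathbf x=(x_1,\dots,x_n)$, let $\partial_\nu$ be the derivative under simultaneous translation of all agents in the unit direction $\nu$.

**Lemma A.1.** For $1\le m\le c/\alpha$ and every $C^1$ function $\Psi$ with bounded gradient,
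$$|\mathbb E_k\partial_\nu\Psi(\mathbf x_{k+m})|\le\frac{C}{\eta\sqrt m}\|\Psi\|_2+C(\eta+m^{-2})\|\nabla\Psi\|_2.$$
The norms are conditional $L^2$ norms of the values at $\mathbf x_{k+m}$.

*Proof.* We differentiate the run in the direction that shifts $\zeta_{1,j}$ by $u_j$, for $k\le j<k+m$. Denote these derivatives by dots. Put $h=k+m-j$, $r_j=\nu-\dot{\bar x}_j$, and
$$\lambda_j=\frac{8d}{h+8d},\qquad u_j=-\frac{n\lambda_j}{\eta_j}\,z_{1,j}\cdot r_j.$$
Then
$$r_{j+1}=(I-\lambda_jz_{1,j}z_{1,j}^T)r_j+\frac{\eta_j}n\sum_iz_{i,j}\,\nabla F_i(x_{i,j}+\gamma_jz_{i,j})\cdot\dot x_{i,j}.$$
The first term is even in the perturbations. The second is odd, up to $O(\alpha\max_i|\dot x_{i,j}|)$. With $B=\max_{i,j}\|\dot x_{i,j}\|_2$, Young's inequality gives
$$\|r_{j+1}\|_2^2\le\Big(1-\frac{\lambda_j}{2d}\Big)\|r_j\|_2^2+CB^2\Big(\eta^2+\frac{\alpha^2}{\lambda_j}\Big).$$
Iterating,
$$\|r_j\|_2^2\le C\Big(\frac{h+1}m\Big)^4+CB^2\big(\eta^2(h+1)+\alpha^2(h+1)^2\big).$$
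The dotted variables obey (6) with zero initial error, and $\eta\|\dot g_{i,j}\|_2\le C(\eta B+\lambda_j\|r_j\|_2)$. Thus $B\le C+CB(\eta\sqrt m+\alpha m)$, which gives $B\le C$ for small $c$ and large $K$. The same bounds then yield
$$\|\dot x_{i,k+m}-\nu\|_2\le C(\eta+m^{-2}),\qquad \sum_j\|u_j\|_2^2\le\frac C{\eta^2m}.$$
Each $u_j$ is determined before $\zeta_{1,j}$ is drawn. Gaussian integration by parts therefore gives
$$\mathbb E_k[\nabla\Psi\cdot\dot{\mathbf x}_{k+m}]=\sigma_2^{-1}\,\mathbb E_k\Big[\Psi\sum_ju_j\zeta_{1,j}\Big].$$
The Cauchy–Schwarz inequality finishes the proof. ∎

### A.3 Comparison with a Diffusion

**Lemma A.2.** Let $a<3b$ and $\delta>0$, and fix $\kappa<1$ sufficiently close to $1$. Let $\phi(x)=\varphi(x/\ell)$ with $\|\nabla\varphi\|_{C^{1,\kappa}}\le1$. After a typical history, and for $m\le c/\alpha$,
$$\Big|\mathbb E_k\Big[\phi(\bar x_{k+m})-\phi(\bar x_k)-\sum_{j=k}^{k+m-1}\alpha_j(T_j\theta\Delta\phi-\nabla\mathcal F\cdot\nabla\phi)(\bar x_j)\Big]\Big|\le C\varepsilon K^\delta .$$

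*Proof.* Work in the variable $y=x/\ell$, where the increment $Z=J_j/\ell$ has size $\sqrt\alpha$. Divergences refer to simultaneous translation. By Lemma A.1, one-step errors of the form $\alpha\operatorname{div}\Psi_j$ have total expectation at most
$$C\max_j\big(\|\Psi_j\|_2+\eta\|\nabla\Psi_j\|_2\big).\tag{7}$$
We expand $\varphi$ to second order and treat identical agents first.

*Linear term.* Put $A=T^{-1}\big(\frac1n\sum_i\mathbb A_i(x_i)-\mathcal F(\bar x)I\big)$. By (3), the error is
$$-\alpha_j\big[\operatorname{div}(A\nabla\varphi)-A:\nabla^2\varphi\big].$$
Here $\|A\|_2\le C\gamma^2/T$ and $\|\nabla A\|_2\le C\gamma/\ell$. So (7) bounds the total by $C\varepsilon$.

*Quadratic term.* By (4), the total error is $O(\gamma^2)$.

*Remainder.* Its derivative in $Z$ is $O(|Z|^{1+\kappa})$. By (5), replacing $Z$ with $Z^0=J_j^0/\ell$ costs $O(\gamma\alpha^{\kappa/2})$ in total. The even part of the remainder equals $\operatorname{div}_y\Xi(y,Z)$, where
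$$\Xi(y,Z)=Z\int_0^1\frac{1-u}2\,Z\cdot\big[\nabla\varphi(y+uZ)+\nabla\varphi(y-uZ)-2\nabla\varphi(y)\big]\,du.$$
We have $|\Xi|\le C|Z|^{3+\kappa}$ and $|\nabla_{y,Z}\Xi|\le C|Z|^{2+\kappa}$. Also $\nabla_yZ^0=O(\eta)$. Applying (7) to $\Psi_j=\alpha^{-1}\mathbb E_j\Xi(y,Z^0(y))$ bounds the total by $C(\alpha^{(1+\kappa)/2}+\eta\alpha^{\kappa/2})$.

Since $\eta\le C\sqrt\alpha\le C\gamma$ and $\gamma^2\le\varepsilon$, all these errors are $O(\varepsilon K^\delta)$.

For different agents, first replace each $x_{i,j}$ by $\bar x_j$ in (3) and (4). This costs $O(\eta\log K/\ell)=o(\ell)$, and the rest is unchanged. ∎

## Appendix B. Proof of Convergence

### B.1 A Robust Supersolution

Let $H=\log^2K$. On a large flat torus of side at most $K^C$, let $U\in C^2$ satisfy
$$|U|\le CH,\qquad|\nabla U|\le1,\qquad|\nabla^2U|\le1.$$
For $p\in[1,2]$ define
$$\mathcal L_p=\Delta-p\nabla U\cdot\nabla,\qquad \mathcal N[V](y)=\|\nabla V\|_{C^{1,\kappa}(B(y,3))}.$$
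Fix a maximal $1$-separated set $\{y_i\}$. For a nonempty set $\mathcal D$, let $\mathcal I$ index the closed unit balls around the $y_i$ that meet $\mathcal D$, and put $M=|\mathcal I|$.

**Lemma B.1.** Let $\varepsilon'\le K^{-\delta}$. On every interval of values of $p$ of length $c/H$, there are functions $V_p$ with the following properties.

1. We have $0\le V_p\le C$, $\mathcal N[V_p]\le C$ and $|\partial_pV_p|\le CH^3$.
2. We have $V_p\ge c$ on $\{U\ge H\}$, and $V_p\le e^{-H/3}$ on $\{U\le2\}$.
3. On $\mathcal D$, we have $\mathcal L_pV_p+\varepsilon'\mathcal N[V_p]\le\mu$. One can always take $\mu=C(K^{-1}+K^\delta\varepsilon'^2)$. If $M\le K^{-2\delta}/\varepsilon'$, one can take $\mu=C/K$.

*Proof.* We use three estimates on concentric balls $B\Subset B'$ of fixed radii (Gilbarg and Trudinger, 2001, Chapters 6 and 8). They apply to $\Delta$ plus bounded lower-order terms.

- *Weak Harnack.* A nonnegative supersolution on $B'$ satisfies $\int_Bu\le C\inf_Bu$.
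- *Harnack.* A nonnegative solution with source $f$ satisfies $\sup_B(u+|\nabla u|)\le C(\inf_Bu+\sup_{B'}|f|)$.
- *Schauder.* For Lipschitz coefficients, $\|u\|_{C^{2,\kappa}(B)}\le C(\|u\|_{L^2(B')}+\|f\|_{C^\kappa(B')})$.

Call a positive function *tame* if $|\nabla\log u|\le C$. By Harnack, $|\mathcal L_pu|\le Cu$ implies tameness.

*Step 1: building blocks.* Let $G=(K^{-1}-\mathcal L_p)^{-1}$, which is symmetric in $L^2(e^{-pU})$. Take bumps $0\le\chi_i\le1$ equal to $1$ on $B(y_i,1)$ and supported in $B(y_i,2)$. Put $\psi_i=G\chi_i$ and $N_i=\max\psi_i$.

A local barrier gives $\psi_i\ge c\chi_i$. So $\psi_i$ is tame and $c\le N_i\le K$. Applying weak Harnack along a chain of balls to the supersolution $G(x,\cdot)e^{pU}$ gives
$$\psi_i(x)\le Ce^{C|y-y_i|}G(x,y).\tag{8}$$
In particular, the $N_i$ of centers at bounded distance are comparable.

Let $q=\min(1,e^{U-H})$, and solve $(K^{-1}+q-\mathcal L_p)u_0=q$. The maximum principle and local barriers give $cq\le u_0\le1-c/K$. Hence $u_0$, $1-u_0$ and $f_0=q(1-u_0)$ are tame, and $u_0=Gf_0$. In $L^2(e^{-pU})$,
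$$\|u_0\|\le K\|q\|\le K^Ce^{-H/2}.$$
By tameness, $u_0\le K^Ce^{-H/2}$ on $\{U\le2\}$.

Fix an integer $j_*\ge1/\delta$. We will choose $\omega>0$ and $c_{ij}\ge0$, and set
$$f_{j+1}=\sum_{i\in\mathcal I}c_{ij}\chi_i,\qquad u_{j+1}=Gf_{j+1},\qquad V_p=\sum_{j=0}^{j_*}\omega^ju_j.$$
Then $\mathcal L_pV_p=V_p/K-\sum_{j\le j_*}\omega^jf_j$. In both choices below, neighboring coefficients are comparable. For $i\in\mathcal I$ and $|y-y_i|\le1$, Schauder therefore gives
$$\mathcal N[u_j](y)\le C\Big(\inf_{t\in\mathbb R}\|u_j-t\|_{L^2(B(y_i,5))}+f_j(y)+u_j(y)/K\Big).\tag{9}$$

*Step 2: the time bound.* Take $\omega=K^{-\delta}$ and
$$c_{ij}=\int e^{-C_1|y-y_i|}\,\nabla u_j\cdot\nabla u_j\,dy,$$
with $C_1$ large. Applying $G$ to
$$(K^{-1}-\mathcal L_p)u_j^2=2u_jf_j-u_j^2/K-2|\nabla u_j|^2$$
shows that $G|\nabla u_j|^2\le\|u_j\|_\infty u_j$. By (8) and induction, $u_{j+1}\le Cu_j$.

By Poincaré's inequality, the first term of (9) is at most $C\sqrt{f_{j+1}(y)}$. Now
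$$C\varepsilon'\omega^j\sqrt{f_{j+1}}\le\tfrac12\omega^{j+1}f_{j+1}+C\varepsilon'^2/\omega.$$
The sources absorb every resulting term in $f_j$ with $j\le j_*$. The remaining one is $O(1/K)$. This gives the first value of $\mu$.

*Step 3: the volume bound.* With $w=e^{p(U(y_i)-U)}$, tameness gives
$$N_i\asymp\int\chi_i\psi_iw=\sup_{u\ge0}\frac{(\int\chi_iuw)^2}{\int(|\nabla u|^2+u^2/K)w}.$$
So $N_i(p)\asymp N_i(p_0)$, where $p_0$ is the center of the interval. Take
$$c_{ij}=u_j(y_i)/N_i(p_0),\qquad\omega=K^{-\delta}/M.$$
Let $t\asymp u_j(y_i)$ be the minimum of $u_j$ on $\overline B(y_i,2)$. The maximum principle outside this ball gives
$$u_j\ge t\,\psi_i/N_i.\tag{10}$$
Summing over $i$ yields $u_{j+1}\le CMu_j$.

The function $N_i-\psi_i$ is nonnegative, vanishes somewhere in $\overline B(y_i,2)$, and satisfies $|\mathcal L_p(N_i-\psi_i)|\le1$. By Harnack, it is at most $C$ on $B(y_i,10)$. By (10), the function $u_j-t+Ct/N_i$ is then nonnegative on that ball, and its minimum on $\overline B(y_i,2)$ is $Ct/N_i$.

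A second application of Harnack, together with (9) and $N_i\le K$, gives $\mathcal N[u_j]\le C(f_j+f_{j+1})$ on $\mathcal D$. Since $\varepsilon'/\omega\le K^{-\delta}$, the sources again absorb everything except $O(1/K)$. This gives the second value of $\mu$.

In both steps, $u_0\le V_p\le Cu_0$, and the total source has bounded Lipschitz norm. This proves property 2 and the first two bounds of property 1.

*Step 4: dependence on $p$.* For complex $p$ with $|p-p_0|\le4c/H$, the factor $e^{-(p-p_0)U}$ is within $1/2$ of $1$. The weighted forms defining $G$ and $u_0$ therefore remain coercive. By the Lax–Milgram theorem and local regularity, each of the finitely many $u_j$ is holomorphic in $p$, with $C^1$ norm at most $e^{CH}$.

Hence, on the real interval, a Taylor polynomial of degree $CH$ approximates $V_p(y)$ and $\partial_pV_p(y)$ to within $1$. Markov's inequality states that $\sup_I|P'|\le2(\deg P)^2|I|^{-1}\sup_I|P|$ for a polynomial $P$. It gives $|\partial_pV_p|\le CH^3$. ∎

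### B.2 Proof of Proposition 3.1

We may take $\delta$ small.

*Bands.* For a level $\lambda$ define
$$U_\lambda=\frac1T\int_\lambda^{\mathcal F}\frac{2n\,du}{u^2+\sigma_2}\quad\text{(identical agents)},\qquad U_\lambda=\frac{\mathcal F-\lambda}{T\theta}\quad\text{(otherwise)}.$$
Then $\nabla U_\lambda=\nabla\mathcal F/(T\theta)$, with an additional term $O(|U_\lambda|)$ in the second case.

Take $\lambda\in C_2HT\mathbb Z$, with $C_2$ so large that the bands $\{-H\le U_\lambda\le3H\}$ are disjoint. An *upcrossing* is a passage of $U_\lambda(\bar x_k)$ from below $0$ to above $2H$ without a return below $0$. Outside a negligible event, one step changes $U_\lambda$ by $O(\gamma\log K)=o(1)$. Put
$$\mathcal D_\lambda=\{0\le U_\lambda\le H,\ |\nabla\mathcal F|\le H\ell\}.$$

*Steep points interrupt upcrossings.* Suppose $g=|\nabla\mathcal F(\bar x_k)|>H\ell$. Measure elapsed time by $t=\sum\alpha_j$, up to $t_1=C_3HT/g^2\le C_3/H$.

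Outside a negligible event, the displacement during this time is $O(\ell)$. By (3) and $\gamma=o(\ell)$, the change in $\mathcal F$ is
$$-tg^2(1+o(1))+\mathcal M_t+O(T),$$
where $\mathcal M$ is a sub-Gaussian martingale with variance proxy $CtTg^2$. For fixed $c_3>0$, the exponential maximal inequality gives $\mathcal M_t\le tg^2/2+c_3HT$ for all $t\le t_1$, except with probability $e^{-cH}$.

Choose $C_3$ large and $c_3$ small. If $U_\lambda(\bar x_k)\le H$, then $U_\lambda$ falls below $0$ before reaching $2H$. So, outside a negligible event, every point of an upcrossing with $0\le U_\lambda\le H$ lies in $\mathcal D_\lambda$.

*One block.* Multiply $U_\lambda$ by a cutoff equal to $1$ within distance $\ell$ of $\mathcal D_\lambda$, and to $0$ beyond distance $2\ell$. In the variable $y=H^2x/\ell$, the result satisfies the hypotheses of Lemma B.1. Apply that lemma to the unit neighborhood of $\mathcal D_\lambda$, with $\varepsilon'=\varepsilon K^{2\delta}$ and $p_k=T/T_k$.

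Cover $[K,2K]$ by blocks of $m\asymp H^{-6}/\alpha$ steps. Group them into $O(H)$ windows, on each of which $p_k$ stays in one interval of the lemma. Within $m$ steps of a visit to $\mathcal D_\lambda$, the variable $y$ moves by at most $1$, outside a negligible event.

Near $\mathcal D_\lambda$, the operator in Lemma A.2 is $\beta_j\mathcal L_{p_j}$ with $\beta_j\asymp H^4\alpha$. For different agents there is an additional drift $O(\beta_j\ell)$.

Consider a block starting in $\mathcal D_\lambda$ at time $k$. Apply Lemma A.2 to $V_{p_k}$ minus its starting value, cut off between radii $1$ and $2$. The error is at most $\varepsilon K^\delta H^C\mathcal N[V_{p_k}](y)$ for every $y$ within distance $1$ of the start. Property 3 absorbs it. The expected increase of $V$ over the block is thus at most
$$CH^4m\alpha\mu+CH^3(p_{k+m}-p_k)+\text{a negligible term}.\tag{11}$$

*Counting.* An *attempt* begins at a block endpoint lying in $\mathcal D_\lambda\cap\{U_\lambda\le2\}$, if no attempt is in progress. It ends at the first block endpoint outside $\mathcal D_\lambda$, or when the window ends. It *succeeds* if it ends with $U_\lambda>H$.

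At the start of an attempt $V$ is negligible, and at a success $V\ge c$. Every upcrossing produces a success, except for at most one per window. Attempts occupy disjoint blocks. Summing (11) therefore bounds the expected number of upcrossings by
$$H^C(1+K\alpha\mu).\tag{12}$$

An ascent of $\mathcal F$ by $\Lambda$ upcrosses at least $\Lambda/(C_2HT)-3$ distinct levels. The first value of $\mu$ thus gives the first bound in (2), in expectation and with a factor $K^{C\delta}$.

For the second bound, call a level *crowded* if its count $M$ exceeds $K^{-2\delta}/\varepsilon'$. The bands are disjoint, so the counts of all levels sum to at most $CH^{2d}T^{-d/2}$. There are therefore at most $K^{C\delta}\varepsilon T^{-d/2}$ crowded levels. Applied to the other levels alone, (12) bounds their expected number of upcrossings by $H^C$. This gives the second bound.

Markov's probability inequality and the Borel–Cantelli lemma along powers of two complete the proof, since $\delta$ is arbitrary. ∎

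### B.3 Proof of Theorem 3.2

If $a>1/2$, either hypothesis implies $a+3b>1$. By (3) and smoothness,
$$\mathbb E_k\mathcal F(\bar x_{k+1})\le\mathcal F(\bar x_k)+C\alpha_k(\gamma_k^2+e_k^2)+C\eta_k^2.$$
The errors have summable expectations, so $\mathcal F(\bar x_k)$ converges.

If $a\le1/2$, then $a+3b>1$ implies $b>1/6$, and either hypothesis gives $a<3b$. For identical agents, the minimum in (2) has order
$$\min\{K^{1-6b},\ K^{d(a-b)/2-2b}\}.$$
For arbitrary agents it is $O(K^{1-6b}+K^{1-3a+b})$. In each case the ascents are summable over powers of two, so $\mathcal F(\bar x_k)$ again converges.

Finally, consider intervals starting at $k$ with $\sum\alpha_j\le1$. The martingale part of the displacement has variance proxy $CT_k$, so its maximum tends to zero almost surely. The bias tends to zero as well. If $|\nabla\mathcal F(\bar x_k)|\ge g>0$ infinitely often, then $\mathcal F$ falls by $cg^2$ infinitely often. This contradicts its convergence. ∎

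## Appendix C. Proof of Non-Convergence

We build a narrow channel along a curve that repeatedly climbs a fractal arc and descends a steep slope. We then make the estimator push the iterates along it.

### C.1 Scales

For Theorem 4.2 we may assume $3a<7b$. Otherwise its hypotheses imply $d\ge4$ and $(a,b)\in\mathcal P_d$.

Let $m=\min\{b,(a-b)/2\}$, and fix a small $\delta>0$. Put
$$\varsigma=\begin{cases}2b-m+3\delta&\text{for Theorem 4.1},\\1-2a&\text{for Theorem 4.2},\end{cases}\qquad D=1+\frac{\varsigma}{m-3\delta},\qquad D'=\min(D,3).$$
The hypotheses give $2<D<d$.

Arc length $s$ is meant to be reached near time $\bar k=s^{1/\varsigma}$. Define the following functions of $s$:
$$\kappa=\bar k^{-\delta},\qquad r=\bar k^{\delta-m},\qquad L=\bar k^{2\delta-m},\qquad R=\bar k^{3\delta-m}.$$
They are the channel's stiffness, width, cell length and bend radius. Note that $s=R^{1-D}$.

Write $X\ll Y$ if $X\le Ck^{-c}Y$. Whenever $k$ and $\bar k$ agree up to powers of $\log k$,
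$$\gamma_k\ll r\ll L\ll R,\qquad T_k\ll\kappa r^2,\qquad R^{D'}\ll r^2,\qquad 1/s\ll\kappa r.\tag{13}$$

### C.2 The Curve

For a large multiple $q$ of $10$, take a self-avoiding path in $q^{-1}\mathbb Z^d$ from $0$ to $e_1$. It follows the axis except inside $[\frac25,\frac35]\times[-\frac1{10},\frac1{10}]^{d-1}$. By winding inside this box, its number of edges $M$ can be made comparable to any number in $[q^2,q^d]$. The values $\log M/\log q$ are thus dense in $(2,d)$. Choose $\delta$ so that $M=q^D$.

Let $\Pi_0$ be the boundary of a unit lattice square. Call its sides, in order, the *climb*, the *gate*, the *slide* and the *return*. To obtain $\Pi_{j+1}$, replace each edge of the climb and gate of $\Pi_j$ by a scaled copy of the path, and subdivide the other edges.

Each $\Pi_j$ is a self-avoiding loop in $q^{-j}\mathbb Z^d$. All descendants of an edge stay within sup-distance $q^{-j}/8$ of it. Hence descendants of non-adjacent edges are at least $q^{-j}/2$ apart.

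Assign a height $h$ to the limiting loop. It rises from $0$ to $2$ on the climb and falls to $1$ on the gate, by equal amounts per edge. It falls smoothly to $0$ on the middle fifth of the slide, and is locally constant elsewhere. Outside that fifth, the separation gives $|h(x)-h(x')|\le C|x-x'|^{D'}$.

Whitney's theorem extends such data on a compact set, with zero first and second derivatives, to a compactly supported $\Omega\in C^{2,D'-2}$ (Stein, 1970, Chapter VI). Using a cutoff, we make $\Omega$ equal, near the middle third of the slide, to the height of the orthogonal projection onto the slide. This preserves the prescribed derivatives.

*Lap $j$* is $\Pi_j+\frac12q^{-j}\mathbf 1$. Since $d\ge3$, any two axis-parallel lines have a common transverse coordinate. So lap $j$ is at sup-distance at least $q^{-j}/2$ from $\Pi_j$, and at least $q^{-j}/3$ from all later laps.

Join lap $j$ to lap $j+1$ on the return side. To do so, shrink the offset smoothly between positions $\frac12+q^{-j}$ and $\frac12+2q^{-j}$. Round every corner with a fixed planar profile at scale $q^{-j}/100$.

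We obtain a bounded unit-speed curve $\Gamma(s)$. On lap $j$ we have $s\asymp(M/q)^j$ and $R\asymp q^{-j}$. The curve has an embedded tube of radius $cR$, and $|\Gamma^{(i)}|\le C_iR^{1-i}$. It splits into *links* of length comparable to $R$, each containing a straight interval of comparable length. Every bend is planar.

### C.3 Coordinates and Objective

We need a coordinate along the channel that is essentially harmonic and orthogonal to the confining potential. Otherwise the noise would overwhelm the small force that we exploit.

*Bends.* Identify the plane of a bend with $\mathbb C$. For a large integer $N$, use the coordinates
$$x=\sum_{i=0}^N\Gamma^{(i)}(s)\frac{(\mathrm iv_1)^i}{i!}+v',$$
with $v'$ orthogonal to the plane and $v=(v_1,v')$. On straight intervals these are ordinary orthogonal coordinates, so $s$ and $|v|$ are globally defined. The Cauchy–Riemann equations hold up to $O((|v|/R)^N)$. Put $S=s$ and $Q=|v|^2/2$.

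*Cells.* For Theorem 4.1 only, we modify $S$ and $Q$ on straight intervals. Fix a nonzero even bump $\phi\ge0$ supported in $(-\frac12,\frac12)$, and a homogeneous harmonic cubic $P(v)$. At unit scale, set
$$S=s+\sum_{i=0}^Nc_i\,\phi^{(2i+1)}(s)\,|v|^{2i}P(v),\qquad c_0=1,\quad c_i=-\frac{c_{i-1}}{2i(2i+d+3)}.$$
The Laplacian telescopes, leaving $\Delta S=O(|v|^{2N+3})$.

Near the axis, let $Q$ be constant along the gradient lines of $S$ and equal to $|v|^2/2$ at the entrance. Since $S$ is odd in $s$, these lines are symmetric, and $Q=|v|^2/2$ at the exit too. They satisfy $dv/ds=\phi'\nabla P+O(|v|^4)$, so
$$Q=\tfrac12|v|^2-3\phi(s)P(v)+O(|v|^4).\tag{14}$$

Let $\tau$ be the direction of the interval. Take $P(v)=\operatorname{Re}(w\cdot v)^3$, where $w\in\mathbb C^d$ satisfies $w\cdot w=w\cdot\tau=0$. Then
$$\mathbb E[(\tau\cdot z)P(z)]=-2d^{-2}\operatorname{Re}\sum_i\tau_iw_i^3.\tag{15}$$
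This is nonzero when $\tau\propto(1,1,1,0,\dots)$ and $w$ lists the three cube roots of unity followed by zeros. By analyticity, a generic rotation of the whole construction allows a nonzero value in every lattice direction. Replacing $P$ by $-P$ changes its sign.

Fill a fixed proportion of each link with scaled cells. On the gate, use length comparable to $L$ and make (15) negative. Elsewhere, use length comparable to $L/\log s$ and make it positive. We keep the symbol $\phi$ for the resulting profile along $\Gamma$.

By (13), for $N$ large and $|v|\le3r$,
$$|\Delta S|+|\nabla S\cdot\nabla Q|\le\bar k^{-2},\qquad|\nabla S-\Gamma'|\ll1,\qquad|S-s|\le Cr.\tag{16}$$

*The objective.* Let $E(s)$ be the nonincreasing function that records the steep descents and is constant elsewhere. We will choose $B$ so that $E+B$ follows the height of the loop. With a cutoff $\chi$ equal to $1$ on $[0,2]$ and to $0$ beyond $3$, define
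$$\mathcal F=\Omega+\chi(|v|/r)\big[E(s)+B(S)+\kappa Q-\Omega\big].$$
Cut the correction off near the beginning of the curve.

Away from the middle of the slide, $\Omega$ differs from the nearby loop height by $O(R^{D'})$, and $\nabla^i\Omega=O(R^{D'-i})$ for $i=1,2$. In the middle of the slide, $E-\Omega$ is constant. For both choices of $B$ below, (13) then shows that the bracket has derivatives $o(r^{2-i})$ of orders $i=0,1,2$ as $s\to\infty$. Smooth truncations of the correction in $s$ therefore converge in $C^2$. Hence $\mathcal F\in C^2$.

Finally, add a smooth function that vanishes on a ball containing the construction and equals $\log|x|$ far away. Assumption 1.1 holds.

### C.4 Confinement

Fix a large $k_0$, and condition on $|\zeta_{i,k}|\le\log k$ for all $k\ge k_0$. The probability of this event tends to $1$ as $k_0\to\infty$. The noises remain independent and symmetric, and their variances change negligibly.

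**Lemma C.1.** Let $Y_k$ be adapted. Suppose that, from $k_0$ until a stopping time, $|Y_{k+1}-Y_k|\le h_k\le1/4$ for predictable $h_k$, and
$$\mathbb E_k[Y_{k+1}-Y_k]\le-k^ch_k^2\quad\text{whenever }Y_k>1/2.$$
Then the stopped process is almost surely bounded above. If $Y_{k_0}\le1/2$, it reaches $1$ with probability at most $\sum_{j\ge k_0}e^{-j^c/4}$.

*Proof.* During an excursion above $1/2$ that begins at time $j$, Hoeffding's lemma makes $\exp(j^cY_k)$ a supermartingale. Each excursion is therefore bounded. One that begins after $k_0$ starts at most at $3/4$, so it reaches $1$ with probability at most $e^{-j^c/4}$. Sum over $j$ and apply Borel–Cantelli. ∎

*Boundedness.* Logarithmic growth gives $|\bar x_k|=O(k^2)$. Apply the lemma to $Y=\max\{0,\log(|x|/R_0)\}$, with $R_0$ large. Far from the origin, $h_k=C\eta_k\log k/|x|$, and the drift is at most $-\alpha_k/(2|x|^2)$ for large $k$. Since $T_k\ll1$, the iterates are almost surely bounded.

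*Entering the channel.* Given the perturbations, the first $k_0$ rounds of observations have an everywhere positive joint density, and $\bar x_{k_0}$ is affine in them. The perturbations span $\mathbb R^d$ with positive probability. Hence $\bar x_{k_0}$ has full support, and we may condition on its being arbitrarily close to $\Gamma(k_0^\varsigma)$.

*Staying in the channel.* Suppose $|v|\le r$ and (13) holds. Then all queries lie where $\chi=1$. Taylor's formula gives
$$-\frac{\mathbb E_kJ_k}{\alpha_k}=\nabla\mathcal F+\frac{d\gamma_k^2}6\mathbb E\big[z\,\nabla^3\mathcal F[z,z,z]\big]+O\big(\gamma_k^3\sup|\nabla^4\mathcal F|\big),\tag{17}$$
where the supremum is over the query ball.

For both choices of $B$, the slope $|B'|$ and the bias in (17) are $\ll\kappa r$. Also $\nabla E\perp\nabla|v|^2$. By (13) and (14), the process $Y=|v|^2/r^2$ has drift at most $-\alpha_k\kappa(2Y-o(1))$. Its increments are $O(\eta_k\log k/r)$. Since $T_k\ll\kappa r^2$, Lemma C.1 applies.

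It remains to keep $\bar k(S_k)$ within logarithmic factors of $k$, where $S_k=S(\bar x_k)$. All estimates are used up to the first violation of any confinement condition. Once this is done, $S_k\to\infty$ with vanishing steps. The iterates then traverse every climb and every steep descent, which is the asserted failure.

We use one more expansion. If $|\nabla^i\Phi|\le C\Lambda^{1-i}$ locally for $1\le i\le4$, with $\Lambda\ge r$, then (4) and (5) give
$$\mathbb E_k\Phi(\bar x_{k+1})-\Phi(\bar x_k)=\nabla\Phi\cdot\mathbb E_kJ_k+\alpha_kT_k\big[\theta\Delta\Phi+O(\gamma_k^2/\Lambda)\big].\tag{18}$$
Here the third moments are $O(\eta_k^3\gamma_k)$ by symmetry.

### C.5 Proof of Theorem 4.1

Let $A=1/(s\log s)$. Set $B'=-p\phi-A$ on the gate and $B'=p\phi-A$ elsewhere. On each link, choose the constant $p>0$ so that $E+B$ changes by the corresponding change of loop height. Then $p\le C/s$ everywhere, and $p\asymp1/s$ on the gate. Moreover, $E+B$ is within $O(R/s)=O(R^D)$ of the height, and $|B''|\le C\log s/(sL)=o(1)$, as required.

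By the choice of $\varsigma$,
$$\gamma_k^2\kappa/L\asymp(\bar k/k)^{2b}/s.$$
For $\bar k\asymp k$, equations (14)–(18) give
$$\frac{\mathbb E_k[S_{k+1}-S_k]}{\alpha_k}=\pm(f-p)\phi+(1+o(1))(A-E').\tag{19}$$
On the gate the sign is negative and $f\asymp(\bar k/k)^{2b}/s$. Elsewhere the sign is positive and $f$ is larger by a factor of order $\log s$.

Up to logarithmic factors, the errors in (19) are
$$\frac r{sL},\qquad\frac{\gamma_k^2\kappa}R,\qquad\gamma_k^2,\qquad\frac{r^2}s,\qquad\frac{T_k\gamma_k^2}L,\qquad k^{-2}.$$
They come respectively from the cells, the bends, the slide, the variation of $\kappa$, (18) and (16). Each is $\ll A$.

There is thus a constant $C_0$ with two properties. If $\bar k\le k/C_0$, the gate is *open*, meaning that (19) is at least $A/2$. If $\bar k\ge C_0k$, it is *closed*, meaning that (19) is at most $-\phi/s+2A$. Off the gate, (19) is at least $A/2$. We show that $k/C_*<\bar k(S_k)<C_*k$ persists for a sufficiently large constant $C_*$.

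*The iterates do not fall behind.* The inequalities $a+3b<1$ and $b<1/6$ give $2\varsigma<1-a-b$. Therefore $1/k\ll\alpha_kA/s$. Let $Y_k=2-S_k/(k/C_*)^\varsigma$. When $Y_k>1/2$, the local gate is open, so the drift of $Y$ is at most $-c\alpha_kA/s$. Its increments are $O(\eta_k\log k/s)$, and Lemma C.1 applies.

*The iterates do not run ahead.* Reaching $\bar k\ge C_*k$ requires crossing an entire gate while it is closed. Fix such a gate, with entrance $s_0$, and put $T_*=T_{\bar k(s_0)}$. Define
$$\psi'=\frac{c_1\phi/s-C_1A}{T_*},\qquad\Phi(S)=\int_{s_0-R}^Se^{\psi}.$$
We have $\mathbb E_k(S_{k+1}-S_k)^2\asymp\alpha_kT_*$. For small $c_1$ and large $C_1$, the first two Taylor terms of $\Phi$ thus contribute at most $-\alpha_kA\Phi'$. Up to logarithms, the remainder is
$$O\big(\eta_k^3(\psi'^2+|\psi''|)\Phi'\big)\ll\alpha_kA\Phi'.$$
Hence $\Phi(S_k)$ is a supermartingale inside the closed gate.

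Since $\phi$ has average bounded below and $sA\to0$, the function $\psi$ gains at least $c/T_*$ across the gate. Each entry therefore leads to a crossing with probability at most $e^{-c/T_*}$. There are $O(\bar k(s_0))$ possible entry times. The sum over all gates beyond the starting point tends to zero as $k_0\to\infty$.

For large $k_0$, all confinement conditions therefore hold forever with positive probability. ∎

### C.6 Proof of Theorem 4.2

Here there are no cells, so $S=s$. Choose an affine function $\Theta$ that is nonconstant in every lattice direction and has a large constant term. On a ball containing the construction, set
$$F_{1,2}=\mathcal F\pm\sqrt{4\Theta-\sigma_2-\mathcal F^2},$$
and cut off the square root outside. Then $\theta=\Theta$ on the channel.

Let $\vartheta=\Theta\circ\Gamma$, so that $\vartheta'^2\ge c$ on straight intervals. Redistributing its integral within each link gives a bounded function $\beta$, smooth at scale $R$, with $\vartheta'^2+\beta'\ge c$ everywhere. Put
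$$\nu=\frac{a-b}{\varsigma}<1,\qquad A=\frac{s^{-\nu}}{\log s},\qquad B=B_0-A(\vartheta\vartheta'+\beta).$$
Here $B_0$ is smooth at scale $R$, has slope $O(1/s)$, and makes $E+B_0$ follow the loop height.

Let $s_-=k^\varsigma/\log k$ and $s_+=k^\varsigma\log k$. For $s_-/2\le s\le2s_+$, we have $A=o(T_k)$, and the two agree up to logarithms. The added term in $B$ has derivatives $O(A/R^i)$, with $A\ll\kappa r^2$. The requirements of Sections C.3 and C.4 therefore hold.

Define a new coordinate by $\Sigma_k'=\exp(-A\vartheta'/T_k)$ and $\Sigma_k(k^\varsigma)=k^\varsigma$. In the stated range, $\Sigma_k=(1+o(1))s+o(k^\varsigma)$. We shift it by a constant so that $\Sigma_k(s_-)=s_-$. Then
$$\Sigma_k=(1+o(1))s,\qquad\Sigma_{k+1}-\Sigma_k=o(s/k).$$

The inequality $3a<7b$ gives $\gamma_k^2/R\ll A$, so the bias in (17) is $o(A)$. Also $1/s\ll A$, and $(\theta-\vartheta)\vartheta''=O(r/R)$. By (18), the drift of $\Sigma_k(s)$ is
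$$\alpha_k\Sigma_k'|\nabla s|^2\big[-E'-B'-A\vartheta\vartheta''+o(A)\big].$$
The bracket equals $-E'+A(\vartheta'^2+\beta')+o(A)$, so this drift is at least $c\alpha_kA$.

*Lower boundary.* For $s\asymp s_-$, we have $k\alpha_kA/s_-\asymp\log^\nu k$. Hence $Y_k=2-\Sigma_k/s_-$ has drift at most $-1/k$ when $Y_k>1/2$.

*Upper boundary.* Multiply $\Sigma_k'$ by a cutoff with bounded derivatives that vanishes on steep descents and equals $1$ off the slides. The resulting coordinate $\widehat\Sigma_k=\Sigma_k+O(\log k)$ has drift at most $C\alpha_kT_k\le Ck^{\varsigma-1}$. Hence $Y_k=\widehat\Sigma_k/s_+$ has drift at most $-c/k$ when $Y_k>1/2$.

Since $k\eta_k^2\asymp k^\varsigma$, the squared increments of both processes are $\ll1/k$. Lemma C.1 applies to both, and confinement holds forever with positive probability. ∎

### C.7 Proof of Corollary 4.3

For $\mathcal F=-\cos x$ we have $\mathbb E_kJ_k=-\eta_k\sin\gamma_k\sin x_k$ and $\mathbb E_kJ_k^2\asymp\eta_k^2$. For large $k$, Taylor's formula gives
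$$\mathbb E_k\sin^2x_{k+1}\ge(1-C\alpha_k)\sin^2x_k+c\eta_k^2.$$
Summing, and using the positive term at $k=0$, shows that the numerator of $\mathcal R_K$ is at least $c\max\{1,\sum_{k\le K}\eta_k^2\}$.

A rate $O(K^{-1/3-\delta})$ therefore forces $a+b<2/3$ and $a-b>1/3$. These imply $b<1/6$, $a+3b<1$ and $a>3b$. So $(a,b)\in\mathcal P_d$ for every $d\ge3$, and Theorem 4.1 applies. ∎
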